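# The Cost of Stability in Reduced-order Modeling of Parametric Linear Time-invariant Systems with a Stability Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a stable non-parametric linear time-invariant (LTI) system is approximated in the $\mathcal L_2$ norm on the imaginary axis, stability of the reduced model costs nothing. We show that this fails for parametric systems, and we determine the worst-case cost for single-input single-output models with affine parameter dependence. First, we give stable systems of norm close to one for which unstable models of order $2k+1$ reach the error $O(3^{-k})$, while all stable models of order $O(k)$ have $\mathcal H_2\otimes\mathcal L_2$ error bounded away from zero. We then prove matching stabilization theorems. Consider systems with a fixed stability margin (a geometric bound on their Laguerre coefficients) and $d$ parameters distributed uniformly on a cube. Replacing an arbitrary model of large order $r$ and small error $\varepsilon$ by a stable model with error $\varepsilon^\gamma$ requires order $\Theta(r\min\{r,\log(1/\varepsilon)\})$ in the worst case. This holds for each fixed $\gamma\in(0,1)$ if $d=1$, and for each fixed $\gamma\in(0,1/(4d))$ otherwise.

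## 1 Introduction

We study single-input single-output parametric LTI systems

$$
E(q)\dot x(t,q)=A(q)x(t,q)+B(q)u(t),\qquad y(t,q)=C(q)x(t,q),\tag{1.1}
$$

with real matrices and a parameter $q$ in a compact set $\mathcal Q\subset\mathbb R^d$. This full-order model (FOM) is assumed to be asymptotically stable for all $q$. It is to be replaced by an *affine* reduced-order model (ROM)

$$
\dot{\hat x}(t,q)=\hat A(q)\hat x(t,q)+\hat Bu(t),\qquad \hat y(t,q)=\hat C\hat x(t,q),\qquad \hat A(q)=\hat A_0+\sum_{i=1}^d q_i\hat A_i,\tag{1.2}
$$

with real matrices and $\hat x(t,q)\in\mathbb R^r$. We call the ROM *stable* if all eigenvalues of $\hat A(q)$ have negative real part for every $q\in\mathcal Q$. The two transfer functions are

$$
H(s,q)=C(q)(sE(q)-A(q))^{-1}B(q),\qquad \hat H(s,q)=\hat C(sI-\hat A(q))^{-1}\hat B .
$$

For a probability measure $\nu$ on $\mathcal Q$, their distance is

$$
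\|H-\hat H\|=\Big(\int_{\mathcal Q}\frac1{2\pi}\int_{-\infty}^\infty|H(\mathrm i\omega,q)-\hat H(\mathrm i\omega,q)|^2\,d\omega\,d\nu(q)\Big)^{1/2}.\tag{1.3}
$$

For stable ROMs, this is the $\mathcal H_2\otimes\mathcal L_2$ error of Baur et al. [BauBBG11]. The integral also makes sense for unstable ROMs, so there are two optimal errors:

$$
e_r(H)=\inf_{\text{affine, order}\le r}\|H-\hat H\|,\qquad e_r^{\mathrm{st}}(H)=\inf_{\text{stable affine, order}\le r}\|H-\hat H\|.
$$

Both viewpoints occur in the literature; see [BenGW15] for a survey of parametric methods. The $\mathcal L_2$-optimal framework of Mlinarić and Gugercin [MliG23], the parametric Loewner framework [IonA14], and the p-AAA algorithm [RodBG23] fit frequency data without a stability constraint. In contrast, Hund et al. [HunMMS22] minimize (1.3) under a constraint on the spectral abscissa. Schwerdtner and Schaller [SchS22] build stability into the parametrization, and Bradde et al. [BraGZC22] enforce it through a positive real denominator. Stability over the whole parameter range is a recognized difficulty in parametric fitting [Tri19].

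Without parameters, the two optimal errors coincide, because the unstable part of a ROM can be deleted; see, e.g., [Koh14]. The same deletion is possible for the diagonal ROMs of Mlinarić, Benner, and Gugercin [MliBG24]. This justifies placing the poles in the left half-plane in their passage from $\mathcal L_2$-optimality to interpolation at mirrored poles. For general affine ROMs, deletion is no longer available. It has long been known that least-squares constructions which are automatically stable in one variable can be unstable in two [GenK75]. To our knowledge, however, the number of additional states that stability requires has not been determined.

We determine it up to constant factors for FOMs with a fixed stability margin, in the sense of (2.2), and uniformly distributed parameters on a cube. If $e_r(H)\le\varepsilon$, with $r$ large and $\varepsilon$ small, then a stable ROM with error $\varepsilon^\gamma$ exists at order

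$$
O\big(r\min\{r,\log(1/\varepsilon)\}\big),
$$

and this order is necessary for some $H$. The exponent $\gamma>0$ is any fixed number below $1$ for one parameter, and below $1/(4d)$ for $d\ge2$ parameters. Thus stability can square the order, and in this setting it never does worse.

Section 2 collects the background, and Section 3 proves the lower bound. Sections 4 and 5 give two stabilization theorems, the first of which needs no margin and allows any $\mathcal Q$ and $\nu$. Section 6 combines these results, and Section 7 concludes.

## 2 Background

We first recall why stability is free for a diagonal ROM $\hat H(s,q)=\sum_\ell c_\ell b_\ell/(s-\lambda_\ell(q))$. If $\mathcal Q$ is connected and no pole meets the imaginary axis, then each pole stays in one half-plane. The terms with poles in the right half-plane are orthogonal to $H$ and to the other terms, so deleting them does not increase the error. For non-diagonal $\hat A(q)$, the stable part of $\hat H(\cdot,q)$ is in general not rational in $q$, and hence not of the form (1.2).

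It is convenient to work on the unit disc. The *disc form* of $H$ is

$$
f(z,q)=\frac{s+1}{\sqrt2}H(s,q),\qquad z=\frac{s-1}{s+1}.
$$

Let $\|\cdot\|_{\mathbb T}$ be the $\mathcal L_2$ norm for normalized arc length on the unit circle $\mathbb T$, and let $\|\cdot\|_\nu$ be the norm of $\mathcal L_2(\nu)$. Then $\|H\|^2=\|f\|^2:=\int\|f(\cdot,q)\|_{\mathbb T}^2\,d\nu(q)$. The disc form of the ROM (1.2) is

$$
\hat f(z,q)=\sqrt2\,\hat C\big((1+z)I-(1-z)\hat A(q)\big)^{-1}\hat B .\tag{2.1}
$$

Only the transfer function of the FOM is used below. Thus $H$ may be any element of $\mathcal H_2\otimes\mathcal L_2$ that is *real*, i.e., $H(\bar s,q)=\overline{H(s,q)}$.

The Taylor coefficients in $f(z,q)=\sum_{j\ge0}h_j(q)z^j$ are the Laguerre coefficients of $H$. For $0<\theta<1$, let $\mathcal S_\theta$ be the set of real $H$ with

$$
|h_j(q)|\le\theta^j\qquad\text{for all } j\ge0,\ q\in\mathcal Q.\tag{2.2}
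$$

This is our stability margin. No smoothness in $q$ is required. If the matrices in (1.1) are continuous and $E(q)$ is invertible, then $f(\cdot,q)$ is analytic and uniformly bounded on a fixed disc of radius greater than one. So every such FOM is a multiple of an element of some $\mathcal S_\theta$.

To count states, we use linear fractional representations [ZhoDG96]. A matrix function $X$ on $\mathcal Q$ has *size at most $n$* if

$$
X(q)=X_0+UK(q)^{-1}V,
$$

where $X_0,U,V$ are constant complex matrices, and $K(q)\in\mathbb C^{n\times n}$ is affine in $q$ and invertible on all of $\mathcal Q$. The entries of $X\det K$ are then polynomials of degree at most $n$.

Transposition, conjugation, and multiplication by constant matrices do not increase the size. The size of a sum, a product, or a block diagonal matrix is at most the sum of the sizes. If $X$ is $p\times p$ and invertible on $\mathcal Q$, then $X^{-1}$ has size at most $n+p$. For products and inverses, one uses the pencils

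$$
\begin{bmatrix}K&-VU'\\0&K'\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}K&-V\\U&X_0\end{bmatrix}.
$$

We need two more facts. First, for any square affine $K$ and $\delta>0$, the matrix

$$
K_\delta(q)=\begin{bmatrix}\delta I&-K(q)^*\\K(q)&\delta I\end{bmatrix}\tag{2.3}
$$

is affine in $q$ and satisfies $K_\delta+K_\delta^*=2\delta I$. The upper right block of $K_\delta^{-1}$ is $K^*(KK^*+\delta^2I)^{-1}$. As $\delta\to0$, it tends to $K^{-1}$ uniformly on compact sets on which $K$ is invertible.

Second, if $K+K^*\succ0$ on $\mathcal Q$, then the resolvent identity gives

$$
\|(\kappa sI+K(q))^{-1}-K(q)^{-1}\|_2=O(\min\{1,\kappa|s|\}),\tag{2.4}
$$

uniformly in $\kappa>0$, $\operatorname{Re}s\ge0$, and $q\in\mathcal Q$. The function $\min\{1,\kappa|s|\}/|s+1|$ is at most $\kappa$ for $\operatorname{Re}s\ge0$, and its $\mathcal L_2$ norm on the imaginary axis is $O(\sqrt\kappa)$.

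## 3 Lower Bound for Stable Models

In this section, $\mathcal Q=[-1,1]$ and $d\nu=dq/2$. Let $T_m$ be the Chebyshev polynomial of degree $m$. For integers $k,m\ge1$ and $0<\eta\le1/3$, put $a(q)=\eta T_m(q)$, and let $H_{k,m,\eta}$ be the system with disc form

$$
f(z,q)=\sum_{j=0}^{k-1}a(q)^{k-1-j}z^j=\frac{z^k-a(q)^k}{z-a(q)}.\tag{3.1}
$$

All its poles are at $s=-1$, and $1\le\|f\|^2\le9/8$. On the unit circle it is close to an unstable function:

$$
\tilde f(z,q)=\frac{z^k}{z-a(q)},\qquad\|f-\tilde f\|\le\tfrac32\eta^k.\tag{3.2}
$$

The unstable pole-zero cancellation in (3.1) is familiar from predictors for delay systems [ManO79] and from tail-canceling filters [WanS97].

We show that stable functions of low degree in $q$ stay away from $\tilde f$. Let $d\mu=dq/(\pi\sqrt{1-q^2})$. For $t\in\mathbb C$, let $q_1(t),\dots,q_m(t)$ be the roots of $T_m(q)=t$, with multiplicity. For a nonzero polynomial $P$, define

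$$
\Lambda_t(P)=\sum_{j=1}^m\log|P(q_j(t))|-m\int\log|P|\,d\mu .
$$

**Lemma 3.1.** *We have $\Lambda_t(P)\le(\deg P)\log(2+2|t|)$ for all $t\in\mathbb C$, and $\int_{-1}^1\Lambda_t(P)\,d\mu(t)=0$.*

*Proof.* Since $\Lambda_t$ is additive over products and vanishes on constants, it suffices to take $P(q)=q-\zeta$. Write $\zeta=(w+w^{-1})/2$ with $|w|\ge1$. Then $T_m(\zeta)=(w^m+w^{-m})/2$ and $\int\log|q-\zeta|\,d\mu(q)=\log(|w|/2)$. From $\prod_j(\zeta-q_j(t))=2^{1-m}(T_m(\zeta)-t)$, we get

$$
\Lambda_t(P)=\log|T_m(\zeta)-t|-\log(|w|^m/2)=\log|1-2tw^{-m}+w^{-2m}| .
$$

The last expression gives the inequality. The middle one has $\mu$-integral zero, by the same integral formula applied to $T_m(\zeta)$. ∎

**Theorem 3.2.** *Let $N(z,q)$ and $D(z,q)$ be polynomials of degree at most $n$ in $q$ and of any degree in $z$. Suppose that $D(z,q)\ne0$ for $|z|\le1$ and $q\in[-1,1]$. Then*

$$
\|N/D-\tilde f\|\ge(\eta/11)^{1+n/m}.
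$$

*Proof.* The product $\prod_jD(z,q_j(t))$ is symmetric in the roots, so it is a polynomial in $(z,t)$. The function $\int\log|D(z,q)|\,d\mu(q)$ is harmonic near the closed unit disc. Therefore

$$
u(z)=\Lambda_{z/\eta}(D(z,\cdot))
$$

is subharmonic there. We estimate $\int u(\eta t)\,d\mu(t)$ from both sides.

For $t\in[-1,1]$, all $q_j(t)$ lie in $[-1,1]$. Hence $W(z,t)=n\log4-\Lambda_t(D(z,\cdot))$ is harmonic in $z$, and it is nonnegative by Lemma 3.1. Since $|\eta t|\le1/3$, Harnack's inequality gives $W(\eta t,t)\le2W(0,t)$. Lemma 3.1 also gives $\int W(0,t)\,d\mu(t)=n\log4$. Thus

$$
\int u(\eta t)\,d\mu(t)\ge-n\log4 .\tag{3.3}
$$

Next, let $\Delta=N/D-\tilde f$ and fix $z\in\mathbb T$. The polynomial

$$
P(q)=(z-a(q))N(z,q)-z^kD(z,q)=(z-a(q))\,D(z,q)\,\Delta(z,q)
$$

has degree at most $n+m$. At the points $q_j(z/\eta)$ we have $a=z$, and so $|P|=|D|$. If $P\equiv0$, then $u(z)=-\infty$. Otherwise, $u(z)=\Lambda_{z/\eta}(P)+m\int\log|P/D|\,d\mu$. In both cases, Lemma 3.1 gives

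$$
u(z)\le(n+m)\log\frac8{3\eta}+m\log\frac43+m\int\log|\Delta(z,q)|\,d\mu(q).\tag{3.4}
$$

By subharmonicity, $\int u(\eta t)\,d\mu(t)\le\int_{\mathbb T}u\,d\varpi$, where $\varpi$ is the $\mu$-average of the Poisson measures of the points $\eta t$. This probability measure has density at most $2$. Let $\varrho$ be the density of $\varpi\otimes\mu$ with respect to the product of normalized arc length and $\nu$. Then

$$
\iint\log\varrho\,d\varpi\,d\mu\le\log2+\int\log\frac{2}{\pi\sqrt{1-q^2}}\,d\mu(q)=\log\frac8\pi .
$$

Jensen's inequality, applied to $|\Delta|^2/\varrho$, now yields

$$
\iint\log|\Delta|\,d\varpi\,d\mu\le\log\|\Delta\|+\tfrac12\log\frac8\pi .
$$

Together with (3.3) and (3.4), this gives

$$
\|\Delta\|\ge\frac{9\eta}{32}\sqrt{\frac\pi8}\,\Big(\frac{3\eta}{32}\Big)^{n/m}\ge\Big(\frac\eta{11}\Big)^{1+n/m}.\qquad∎
$$

Since the degree in $z$ is unrestricted, adding parameter-independent dynamics cannot help. We now translate the result to affine ROMs.

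**Theorem 3.3.** *For $H=H_{k,m,\eta}$ and every $R\ge1$,*

$$
e_{k+m+1}(H)\le\tfrac32\eta^k\qquad\text{and}\qquad e_R^{\mathrm{st}}(H)\ge(\eta/11)^{1+R/m}-\tfrac32\eta^k .
$$

*Proof.* For a stable ROM of order at most $R$, Cramer's rule in (2.1) gives $\hat f=N/D$ as in Theorem 3.2, with $n=R$. The second inequality then follows from (3.2).

For the first, we show that $\tilde f$ is a limit of affine ROMs of order $k+m+1$. With $b=1/(1-a)$, its transfer function is

$$
\Big(\frac{s-1}{s+1}\Big)^k\frac{\sqrt2\,b(q)}{s+1-2b(q)},
$$

and the pole $2b-1$ lies in $[1/2,2]$. The polynomial $1-a$ has $m$ simple roots, none of them in $[-1,1]$. Partial fractions therefore give $b=UK^{-1}V$, where $K$ is real, affine, block diagonal, and of dimension $m$. A real root $\zeta$ contributes the block $\pm(q-\zeta)$, with the sign that makes it positive. A pair $\alpha\pm\mathrm i\beta$ with $\beta>0$ contributes

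$$
\begin{bmatrix}\beta&\alpha-q\\q-\alpha&\beta\end{bmatrix}.
$$

Hence $K+K^{\mathsf T}\succ0$ on $[-1,1]$. Consider the affine system

$$
\dot x=-x+Uw,\qquad\kappa\dot w=-K(q)w+V(2x+\sqrt2\,u)
$$

of order $m+1$. Its transfer function from $u$ to $x$ is $\sqrt2\,b_\kappa/(s+1-2b_\kappa)$, where $b_\kappa=U(\kappa sI+K)^{-1}V$. On the imaginary axis, $|s+1-2b|\ge|s+1|/2$. So by (2.4), this transfer function converges in norm to $\sqrt2\,b/(s+1-2b)$ as $\kappa\to0$. The all-pass factor adds $k$ states. ∎

For $k=m$ and $\eta=1/3$, unstable ROMs of order $2k+1$ are exponentially accurate, while stable ROMs of order $O(k)$ do not converge at all. For instance, at $k=40$ the theorem gives

$$
e_{81}(H)\le1.3\times10^{-19},\qquad e_{81}^{\mathrm{st}}(H)\ge2.5\times10^{-5}.
$$

Every ROM of order $81$ with error below $2.5\times10^{-5}$ is therefore unstable, whichever algorithm produced it.

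## 4 Stabilization with Fixed Poles

Here $\mathcal Q$ and $\nu$ are again arbitrary. For $x,y\in\mathbb C^M$, with Euclidean norm $|\cdot|$, write

$$
D_x(z)=1+(1-z)\sum_{j=0}^{M-1}x_jz^j,\qquad N_y(z)=\sum_{j=0}^{M-1}y_jz^j .
$$

The first lemma turns rational coefficients $x(q),y(q)$ into a stable affine ROM by a singular perturbation [KokKO86].

**Lemma 4.1.** *Let $x,y\colon\mathcal Q\to\mathbb C^M$ be such that $X=[x\ \ y]^{\mathsf T}$ has size at most $n$, and $|D_{x(q)}(z)|\ge1/2$ for $|z|\le1$ and $q\in\mathcal Q$. Then, for every real $H$ with disc form $f$,*

$$
e^{\mathrm{st}}_{2M+4n}(H)\le\|f-N_y/D_x\| .
$$

*If $x=0$, the same bound holds for ROMs that have a parameter-independent quadratic Lyapunov function.*

*Proof.* By (2.3), after an arbitrarily small uniform change of $X$, we may assume that $X=X_0+UK^{-1}V$, where $K$ has dimension $2n$ and $K+K^*\succ0$, and that $|D_x|\ge1/3$.

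Let $A_L\in\mathbb R^{M\times M}$ be lower triangular, with $-1$ on the diagonal and $-2$ everywhere below it. Let $B_L=\sqrt2\,(1,\dots,1)^{\mathsf T}$. Then

$$
\phi(s):=(sI-A_L)^{-1}B_L=\frac{\sqrt2}{s+1}(1,z,\dots,z^{M-1})^{\mathsf T},\qquad D_x=1+\sqrt2\,x^{\mathsf T}\phi .
$$

Consider the affine system

$$
\dot\xi=A_L\xi+B_L(u-\sqrt2\,v_1),\quad\kappa\dot w=-K(q)w+V\xi,\quad\begin{bmatrix}v_1\\v_2\end{bmatrix}=X_0\xi+Uw,
$$

with output $v_2$. Put $[x_\kappa\ \ y_\kappa]^{\mathsf T}=X_0+U(\kappa sI+K)^{-1}V$. The transfer function and the characteristic polynomial are

$$
\frac{y_\kappa^{\mathsf T}\phi}{1+\sqrt2\,x_\kappa^{\mathsf T}\phi}\qquad\text{and}\qquad(s+1)^M\det(sI+K/\kappa)\,(1+\sqrt2\,x_\kappa^{\mathsf T}\phi).
$$

By (2.4), $1+\sqrt2\,x_\kappa^{\mathsf T}\phi=D_x+O(\kappa)$ uniformly for $\operatorname{Re}s\ge0$ and $q\in\mathcal Q$, and $\|(y_\kappa-y)^{\mathsf T}\phi\|=O(\sqrt\kappa)$. Hence the system is stable for small $\kappa$, and its disc form converges in norm to $N_y/D_x$.

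Finally, split the state into real and imaginary parts, and keep the real part of the output. This doubles the order, preserves stability, and replaces the transfer function $F$ by $(F(s,q)+\overline{F(\bar s,q)})/2$. Since $H$ is real, the error does not increase.

If $x=0$, take the first rows of $X_0$ and $U$ to be zero, so that the state matrix is block triangular. Let $P$ be a strict Lyapunov matrix for $A_L$. For small $c>0$, $\operatorname{diag}(P,cI)$ is then a strict Lyapunov matrix for all $q$. ∎

An unstable ROM cannot be trusted in the right half-plane. Its values on the imaginary axis, however, are accurate on average and have small size.

**Lemma 4.2.** *Let $\hat f$ be the disc form of an affine ROM of order at most $r$, let $\|f\|<\infty$, and let $\|f-\hat f\|<\varepsilon$. For each $n\ge1$, there are $n$ equispaced nodes $z_j\in\mathbb T$ and scalar functions $g_j$ of size at most $7r$ such that*

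$$
\int_{\mathcal Q}\frac1n\sum_{j=1}^n|g_j(q)-f(z_j,q)|^2\,d\nu(q)<\varepsilon^2.\tag{4.1}
$$

*Proof.* Take $z_j=\alpha e^{2\pi\mathrm ij/n}$ and, at first, $g_j=\hat f(z_j,\cdot)$. The average of the left-hand side of (4.1) over $\alpha\in\mathbb T$ is $\|f-\hat f\|^2$. For each $q$, the pencil in (2.1) is singular at only finitely many $z$. By Fubini's theorem, we can therefore choose $\alpha$ such that (4.1) holds, each $g_j$ is in $\mathcal L_2(\nu)$, and the pencils at the nodes are invertible for $\nu$-almost all $q$.

These pencils may still be singular somewhere on $\mathcal Q$. Regularizing them by (2.3) gives functions $g_{j,\delta}$ of size at most $2r$ that converge to $g_j$ almost everywhere. For $c>0$, the functions $g_{j,\delta}/(1+c|g_{j,\delta}|^2)$ have size at most $6r+1$. By dominated convergence, they tend to $g_j$ in $\mathcal L_2(\nu)$ if first $\delta\to0$ and then $c\to0$. So they satisfy (4.1) for suitable $\delta$ and $c$. ∎

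Let $f_M$ be the sum of the first $M$ terms of the Taylor series of $f$, and let $t_M(H)=\|f-f_M\|$.

**Theorem 4.3.** *For every real $H\in\mathcal H_2\otimes\mathcal L_2$ and all $r,M\ge1$,*

$$
e^{\mathrm{st}}_{30rM}(H)\le e_r(H)+2t_M(H).
$$

*The bound also holds for ROMs that have a parameter-independent quadratic Lyapunov function.*

*Proof.* Let $\varepsilon>e_r(H)+t_M(H)$, and apply Lemma 4.2 to $f_M$ with $M$ nodes. Define $y(q)$ by $N_{y(q)}(z_j)=g_j(q)$. Then $y$ has size at most $7rM$, and the discrete Parseval identity gives $\|N_y-f_M\|<\varepsilon$. Now apply Lemma 4.1 with $x=0$. ∎

For $H\in\mathcal S_\theta$, we have $t_M(H)\le\theta^M/\sqrt{1-\theta^2}$. Stability at accuracy $\varepsilon$ thus costs at most a factor $O(\log(1/\varepsilon))$ in the order, independently of the number of parameters.

## 5 Stabilization with Moving Poles

The bound of the previous section grows without limit as $\varepsilon\to0$. We now obtain an order that depends only on $r$, by letting the denominator vary with $q$. In this section, $C$ denotes constants that may change from line to line and depend only on $\theta$, $d$, and the exponents $\beta,\gamma$.

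The first step concerns a single parameter value. It says that a moderately overparametrized denominator can be chosen close to $1$. A related effect is known for minimum-norm linear prediction [Kum83].

**Lemma 5.1.** *Let $\theta,\beta\in(0,1)$. There is a constant $C$ with the following property. Let $f(z)=\sum_jh_jz^j$ with $|h_j|\le\theta^j$. Let $p_0\not\equiv0$ and $p_1$ be polynomials of degree at most $r$, where $r\ge1$, and let $e=\|f-p_1/p_0\|_{\mathbb T}$. Then for every $M\ge Cr$, there are $x,y\in\mathbb C^M$ with*

$$
|x|\le1/M\qquad\text{and}\qquad\max_{\mathbb T}|D_xf-N_y|\le C^re^\beta .
$$

*Proof.* If $e\ge1$, take $x=y=0$. So let $e<1$, and set $\rho=\theta^{-1/2}$, $\rho_1=\rho^{1-\beta}$, and $\rho_0=\sqrt{\rho_1}$. Scale $p_0$ and $p_1$ so that $p_0=p_ap_b$, where

$$
p_a=\prod_{|\zeta|\le\rho_0}(z-\zeta),\qquad p_b=\prod_{|\zeta|>\rho_0}(1-z/\zeta),
$$

and $\zeta$ runs over the roots of $p_0$. Both factors are bounded by $C^r$ on $|z|\le\rho$.

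The function $F=p_0f-p_1$ satisfies $\|F\|_{\mathbb T}\le C^re$. Hence $\|p_1\|_{\mathbb T}\le C^r$, and so $\|F(\rho\,\cdot)\|_{\mathbb T}\le C^r$. Hölder's inequality for the Taylor coefficients of $F$ gives $\|F(\rho_1\,\cdot)\|_{\mathbb T}\le C^re^\beta$.

On the circle $|z|=\rho_1$, we have $|p_a|\ge C^{-r}$ and

$$
p_bf=p_1/p_a+F/p_a .
$$

The function $p_1/p_a$ is analytic for $|z|>\rho_0$ and is $O(|z|^r)$ at infinity, so its Laurent coefficients of index greater than $r$ vanish. For $j>r$, the $j$th Taylor coefficient of $p_bf$ therefore has modulus at most $C^re^\beta\rho_1^{-j}$. Thus the Taylor polynomial $P$ of $p_bf$ of degree $r$ satisfies $|p_bf-P|\le C^re^\beta$ on $\mathbb T$.

The function $1/p_b$ is analytic and bounded by $C^r$ on $|z|\le\sqrt{\rho_0}$. Let $S$ be its Taylor polynomial of degree $M-r-1$, shifted by a constant so that $S(1)=1/p_b(1)$. Then $|S-1/p_b|\le C^r\rho_0^{-M/2}$ on $\mathbb T$. Define $x$ and $y$ by

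$$
D_x=Sp_b,\qquad N_y=SP .
$$

The entries of $x$ are partial sums of the coefficients of $D_x-1$. So $|x|\le M^{3/2}C^r\rho_0^{-M/2}$, which is at most $1/M$ when $M/r$ is large enough. Finally, $D_xf-N_y=S(p_bf-P)$ and $|S|\le C^r$ on $\mathbb T$. ∎

The vectors in Lemma 5.1 may depend on $q$ in an arbitrary way. We replace them by solutions of a regularized version of Levy's linearized least-squares problem [Lev59], which have size $O(r^2)$. Since the given ROM is accurate only in the mean, these solutions can be unstable on a small set of parameters. That set has to be repaired within the same size bound.

Put $\gamma_1=1$ and $\gamma_d=1/(4d)$ for $d\ge2$.

**Theorem 5.2.** *Let $\mathcal Q=[-1,1]^d$, let $\nu$ be the normalized Lebesgue measure, and let $0<\theta<1$ and $0<\gamma<\gamma_d$. There is a constant $C=C(\theta,\gamma,d)$ such that, for all $H\in\mathcal S_\theta$, $r\ge1$, and $R\ge Cr^2$,*

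$$
e_R^{\mathrm{st}}(H)\le C^r\,e_r(H)^\gamma .
$$

*Proof.* If $d=1$, choose $\beta<1$ and an integer $J$ with $\beta(1-1/J)\ge\gamma$. If $d\ge2$, choose $\beta<1$ with $\beta/(4d)\ge\gamma$. Let $M=C_0r$, where the integer $C_0$ is large enough for Lemma 5.1 and for the estimates below.

Take $\varepsilon>e_r(H)$ and a ROM of order at most $r$ with $\|f-\hat f\|<\varepsilon$. Apply Lemma 4.2 with $2M$ nodes, and write $g=(g_j)_j$. Let $|\cdot|_*$ denote the root mean square over the nodes. It equals $\|\cdot\|_{\mathbb T}$ on polynomials of degree less than $2M$. With the constant of Lemma 5.1, define

$$
\sigma(q)=|g(q)-f(\cdot,q)|_*,\qquad b(q)=C^r\|f(\cdot,q)-\hat f(\cdot,q)\|_{\mathbb T}^\beta+\sigma(q),\qquad\varepsilon_1=2C^r\varepsilon^\beta .
$$

It suffices to prove

$$
e_R^{\mathrm{st}}(H)\le Cr^2\varepsilon_1^{\gamma/\beta}\qquad\text{for }R\ge Cr^2,\tag{5.1}
$$

and then let $\varepsilon\downarrow e_r(H)$. Since $|f|\le\Gamma:=1/(1-\theta)$ on $\mathbb T$, the zero model gives (5.1) if $\varepsilon_1\ge1$. So assume $\varepsilon_1<1$. Then $\|\sigma\|_\nu\le\|b\|_\nu\le\varepsilon_1$ by Jensen's inequality.

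*Step 1: The residual controls the error.* For $x\in\mathbb C^M$, let

$$
\operatorname{res}(x,q)=\min_{y\in\mathbb C^M}|D_xg(q)-N_y|_* ,
$$

and let $y(x,q)$ be the minimizer. Note that

$$
|x|\le1/(4\sqrt M)\quad\Longrightarrow\quad|D_x-1|\le1/2\ \text{ for }|z|\le1 .\tag{5.2}
$$

Fix $q$, and let $x^0,y^0$ be given by Lemma 5.1. Then $x^0$ satisfies (5.2), and

$$
\operatorname{res}(x^0,q)\le|D_{x^0}g-N_{y^0}|_*\le2b .\tag{5.3}
$$

Let $|x|\le1/(4\sqrt M)$ and $y=y(x,q)$. The polynomial $D_xN_{y^0}-D_{x^0}N_y$ has degree less than $2M$. At the nodes, it equals

$$
D_x(N_{y^0}-D_{x^0}g)+D_{x^0}(D_xg-N_y).
$$

Its norm on $\mathbb T$ is thus at most $\frac32(2b+\operatorname{res}(x,q))$. Dividing by $D_xD_{x^0}$ and using $\|f-N_{y^0}/D_{x^0}\|_{\mathbb T}\le2b$, we obtain

$$
\|f(\cdot,q)-N_y/D_x\|_{\mathbb T}\le14\,b(q)+6\operatorname{res}(x,q).\tag{5.4}
$$

The matrix $\operatorname{diag}(g_j)$ has size at most $14rM=O(r^2)$. The minimizer $y(x,q)$ is a constant matrix times $\operatorname{diag}(g_j(q))$ times an affine function of $x$. So if $x(q)$ has size $O(r^2)$, then so does $y(x(q),q)$. By Lemma 4.1, (5.2), and (5.4), it remains to find a function $x$ of size $O(r^2)$ such that

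$$
|x(q)|\le\frac1{4\sqrt M}\ \text{ for all }q\in\mathcal Q,\qquad\|\operatorname{res}(x(\cdot),\cdot)\|_\nu\le Cr^2\varepsilon_1^{\gamma/\beta}.\tag{5.5}
$$

*Step 2: Regularization.* We can write $\operatorname{res}(x,q)=|v(q)+G(q)x|$, where $[v\ \ G]$ is $\operatorname{diag}(g_j)$ multiplied by constant matrices on both sides. In particular, the residual is convex in $x$. For $\tau>0$, let

$$
\xi_\tau(q)=\frac12\min_x\Big(\frac{\operatorname{res}(x,q)^2}{\tau^2}+M^2|x|^2\Big).
$$

The minimizer is $x_\tau=-(G^*G+\tau^2M^2I)^{-1}G^*v$. By the rules of Section 2, both $x_\tau$ and $\xi_\tau$ have size $O(r^2)$. For all $q$,

$$
\operatorname{res}(x_\tau(q),q)\le\tau\sqrt{2\xi_\tau(q)},\qquad|x_\tau(q)|\le\sqrt{2\xi_\tau(q)}/M .\tag{5.6}
$$

If $2b(q)\le\tau$, then comparison with $x^0$ and (5.3) give $\xi_\tau(q)\le1$. By Chebyshev's inequality, the exceptional set $\mathcal B_\tau=\{q\in\mathcal Q:\xi_\tau(q)>1\}$ satisfies

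$$
\nu(\mathcal B_\tau)\le4\varepsilon_1^2/\tau^2 .\tag{5.7}
$$

Clearing denominators shows that $\mathcal B_\tau=\{q\in\mathcal Q:P_\tau(q)>0\}$ for a real polynomial $P_\tau$ of degree $O(r^2)$.

*Step 3: Repair for $d=1$.* The set $\mathcal B_\tau$ is a union of $O(r^2)$ disjoint intervals, with centers $c_i$ and half-lengths $l_i>0$. Define

$$
w_\tau(q)=\sum_i\frac{2l_i^2}{(q-c_i)^2+l_i^2},\qquad\chi_\tau=\frac1{1+w_\tau\xi_\tau}.
$$

Each summand of $w_\tau$ has size at most $2$, so $\chi_\tau$ has size $O(r^2)$. We have $w_\tau\ge1$ on $\mathcal B_\tau$ and $\xi_\tau\le1$ elsewhere. Considering the two cases separately shows that, on all of $\mathcal Q$,

$$
\chi_\tau\sqrt{\xi_\tau}\le1,\qquad0\le1-\chi_\tau\le\min\{1,w_\tau\}.\tag{5.8}
$$

Since $\int w_\tau\,d\nu\le\pi\nu(\mathcal B_\tau)$, (5.7) gives $\|1-\chi_\tau\|_\nu\le4\varepsilon_1/\tau$.

Now use the levels $\tau_\ell=\varepsilon_1^{1-\ell/J}$ for $\ell=0,\dots,J$. Set $x^{(J+1)}=0$,

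$$
x^{(\ell)}=x_{\tau_\ell}\chi_{\tau_\ell}+x^{(\ell+1)}(1-\chi_{\tau_\ell}),
$$

and $x=x^{(0)}$. Each step multiplies vectors by $1\times1$ matrices, so it adds $O(r^2)$ to the size. By (5.6) and (5.8), $|x|\le\sqrt2(J+1)/M$, which is at most $1/(4\sqrt M)$ for large $C_0$. Convexity and $\operatorname{res}(0,q)\le\Gamma+\sigma(q)$ give

$$
\operatorname{res}(x,\cdot)\le\sqrt2\,\tau_0+\sqrt2\sum_{\ell=1}^J(1-\chi_{\tau_{\ell-1}})\tau_\ell+(1-\chi_{\tau_J})\Gamma+\sigma .
$$

Since $\tau_\ell/\tau_{\ell-1}=\varepsilon_1^{-1/J}$ and $\tau_J=1$, the right-hand side has norm at most $C\varepsilon_1^{1-1/J}$. This proves (5.5).

*Step 4: Repair for $d\ge2$.* Take $\tau=\sqrt{\varepsilon_1}$, so that $\nu(\mathcal B_\tau)\le4\varepsilon_1$. Let $\mathcal B'$ be the set of points of $\mathcal Q$ within distance $\varepsilon_1$ of $\mathcal B_\tau$ in the maximum norm. Each such point lies in $\mathcal B_\tau$ or within distance $\varepsilon_1$ of a zero of $P_\tau$.

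We use Wongkew's theorem [Won93]: for a nonzero real polynomial of degree at most $n$ and $0<\delta\le1$, the $\delta$-neighborhood of its zero set meets $[-1,1]^d$ in volume at most $C(d)n^d\delta$. Since $\mathcal B'$ is empty if $P_\tau\equiv0$, it follows that $\nu(\mathcal B')\le Cr^{2d}\varepsilon_1$.

Let $h=C_1r^2\varepsilon_1^{1/(2d)}$ with a large constant $C_1$. If $h>1/2$, the zero model gives (5.1), so assume $h\le1/2$. Choose $a_1,\dots,a_{2d}$ independently and uniformly in $[-h,h]^d$. The affine maps

$$
\psi_i(q)=(1-h)q+a_i
$$

send $\mathcal Q$ into itself. For fixed $q$, the probability that all $\psi_i(q)$ lie in $\mathcal B'$ is at most

$$
\big(\nu(\mathcal B')/h^d\big)^{2d}\le(C/C_1^d)^{2d}\,\varepsilon_1^d .
$$

The cube has an $\varepsilon_1$-net with at most $(2/\varepsilon_1)^d$ points. For large $C_1$, we can therefore fix the $a_i$ so that every point of the net has an image outside $\mathcal B'$. Then *every* $q\in\mathcal Q$ has an image $\psi_i(q)\notin\mathcal B_\tau$.

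Define

$$
\chi_i=\frac{(1+\xi_\tau\circ\psi_i)^{-1}}{\sum_{j=1}^{2d}(1+\xi_\tau\circ\psi_j)^{-1}},\qquad x=\sum_{i=1}^{2d}(x_\tau\circ\psi_i)\,\chi_i .
$$

Composition with $\psi_i$ does not increase the size, so $x$ has size $O(r^2)$. The denominator of $\chi_i$ is at least $1/2$, so $\chi_i\sqrt{\xi_\tau\circ\psi_i}\le1$. By (5.6), each term of $x$ has norm at most $\sqrt2/M$. Hence $|x|\le1/(4\sqrt M)$ for large $C_0$.

For any vector $x'$ and any $q,q'\in\mathcal Q$,

$$
\operatorname{res}(x',q)\le\operatorname{res}(x',q')+(1+2\sqrt M|x'|)\,|g(q)-g(q')|_* .
$$

Apply this with $q'=\psi_i(q)$ and $x'=x_\tau(q')$. By convexity and (5.6),

$$
\operatorname{res}(x,\cdot)\le2\sqrt2\,d\,\tau+2\sum_{i=1}^{2d}|g-g\circ\psi_i|_* .\tag{5.9}
$$

To estimate the last sum, let $\tilde g_j$ be $g_j$ with its real and imaginary parts truncated to $[-\Gamma,\Gamma]$. Since $|f|\le\Gamma$, we have $|g-\tilde g|_*\le\sigma$. On any line parallel to a coordinate axis, $\operatorname{Re}g_j$ and $\operatorname{Im}g_j$ are rational of degree $O(r)$. They have $O(r)$ intervals of monotonicity, so $\tilde g_j$ has total variation at most $Cr$ on that line.

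The map $\psi_i$ moves each coordinate by at most $2h$ and has Jacobian at least $2^{-d}$. Changing one coordinate at a time gives $\int|\tilde g_j-\tilde g_j\circ\psi_i|\,d\nu\le Crh$. As $\tilde g_j$ is bounded,

$$
\big\|\,|g-g\circ\psi_i|_*\big\|_\nu\le C(\sqrt{rh}+\varepsilon_1).
$$

The right-hand side of (5.9) therefore has norm at most $Cr^{3/2}\varepsilon_1^{1/(4d)}$. This proves (5.5) and completes the proof. ∎

The factor $C^r$ is negligible once $\log(1/\varepsilon)$ is a large multiple of $r$. This is the range in which Theorem 4.3 needs much more than $r^2$ states, so the two theorems complement each other.

## 6 Worst-case Order of Stable Models

We can now state the main result.

**Theorem 6.1.** *Let $\mathcal Q=[-1,1]^d$, let $\nu$ be the normalized Lebesgue measure, and let $0<\theta<1$. Let $0<\gamma<1$ if $d=1$, and $0<\gamma<1/(4d)$ if $d\ge2$. Let $R(r,\varepsilon)$ be the smallest $R$ such that, for all $H\in\mathcal S_\theta$,*

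$$
e_r(H)\le\varepsilon\quad\Longrightarrow\quad e_R^{\mathrm{st}}(H)\le\varepsilon^\gamma .
$$

*There are positive constants $c,C,r_0,\varepsilon_0$, depending only on $\theta,\gamma,d$, such that for all $r\ge r_0$ and $0<\varepsilon\le\varepsilon_0$,*

$$
c\,r\min\{r,\log(1/\varepsilon)\}\le R(r,\varepsilon)\le C\,r\min\{r,\log(1/\varepsilon)\}.
$$

*Proof.* Write $L=\log(1/\varepsilon)$. There is $M=O(L)$ with $t_M(H)\le\varepsilon$ on $\mathcal S_\theta$. Theorem 4.3 then gives the error $3\varepsilon\le\varepsilon^\gamma$ at order $O(rL)$.

Next, fix $\gamma'\in(\gamma,\gamma_d)$. Theorem 5.2 gives the error $C^r\varepsilon^{\gamma'}$ at order $O(r^2)$. This error is at most $\varepsilon^\gamma$ if $L\ge C_2r$, for a suitable constant $C_2\ge1$. Using the second bound for $L\ge C_2r$ and the first otherwise proves the upper bound.

For the lower bound, set

$$
m=\Big\lfloor\frac{r-1}2\Big\rfloor,\qquad k=\min\Big\{m,\Big\lfloor\frac{\gamma L}{4\log(11/\theta)}\Big\rfloor\Big\},\qquad\eta=(\varepsilon/2)^{1/k}.
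$$

For large $r_0$ and small $\varepsilon_0$, we have $k\ge8/\gamma$. Moreover, $\eta\le e^{-L/k}<1/3$ and $(\theta/11)^k\ge\varepsilon^{\gamma/4}$. Let

$$
H(s,q)=\theta^kH_{k,m,\eta}(s,q_1).
$$

By (3.1), $H\in\mathcal S_\theta$. Since $k+m+1\le r$, Theorem 3.3 gives $e_r(H)\le\varepsilon$.

Now let $R\le\gamma km/8$, so that $1+R/m\le\gamma k/4$. A stable affine ROM remains stable and affine when $q_2,\dots,q_d$ are fixed. Applying Theorem 3.3 for each fixed value of these parameters gives

$$
e_R^{\mathrm{st}}(H)\ge\theta^k(\eta/11)^{\gamma k/4}-\varepsilon\ge(\theta/11)^k(\varepsilon/2)^{\gamma/4}-\varepsilon\ge\tfrac12\varepsilon^{\gamma/2}-\varepsilon>\varepsilon^\gamma
$$

for small $\varepsilon_0$. Hence $R(r,\varepsilon)>\gamma km/8\ge c\,r\min\{r,L\}$. ∎

The lower bound holds for arbitrarily small $\gamma$, so giving up any fixed fraction of the correct digits does not remove the cost of stability. It also extends to more flexible parameter-separable forms. Suppose a stable ROM of order $R$ has matrices $\hat E,\hat A,\hat B,\hat C$ that are polynomials of degree at most $p$ in $q$, with $\hat E$ invertible. Then Theorem 3.2 applies with $n=p(R+1)$, so for fixed $p$ only the constants in the lower bound change.

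For $\log(1/\varepsilon)\le r$, the upper bound comes from Theorem 4.3. In that range, requiring a common quadratic Lyapunov function has the same worst-case cost, up to a constant, as requiring stability alone.

## 7 Conclusions

We showed that $\mathcal L_2$-optimal and $\mathcal H_2\otimes\mathcal L_2$-optimal reduced-order modeling are different problems for non-diagonal affine ROMs. For single-input single-output systems with a fixed stability margin and uniformly distributed parameters on a cube, stability multiplies the order by $\Theta(\min\{r,\log(1/\varepsilon)\})$ in the worst case, when the error is allowed to grow from $\varepsilon$ to $\varepsilon^\gamma$ with $\gamma<\gamma_d$.

The stable ROMs constructed here contain fast states and can be stiff, so a well-conditioned numerical version remains to be developed. We also leave open the sharp dependence on the margin and on the numbers of inputs and outputs, and whether Theorem 5.2 holds for all $\gamma<1$ when $d\ge2$.
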